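# The Price of Unbiased Structure Learning: Tight Bounds for Exact Sum-Product Networks over Parent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

OrderSPNs (Wang et al., 2022) are sum-product networks (SPNs) that represent a posterior over directed acyclic graphs (DAGs). Their target is the order-modular posterior, which counts each DAG once for each of its topological orders. We determine the cost of removing this bias exactly. We assume that every parent set has a positive score, and that each leaf is an arbitrary distribution over one parent set. On $d$ variables, and up to factors polynomial in $d$, the smallest SPN has size $2^d$ for the biased posterior and $3^d$ for the unbiased one, whatever the scores. After conditioning on any acyclic set of required edges, the two sizes become the values at 1 and 2 of the antichain polynomial of those edges. OrderSPNs with shared nodes attain these bounds, whereas no regular OrderSPN is exactly unbiased for $d\ge 6$. The $3^d$ lower bound also holds for every SPN that is deterministic over graphs and whose support is the set of all DAGs. As a consequence, the monotone arithmetic complexity of weighted DAG counting lies between $\Omega(3^d/\sqrt d)$ and $O(d^2 3^d)$.

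## 1. Introduction

Observational data rarely single out one causal graph, so Bayesian structure learning reports a posterior over DAGs. The main computational obstacle is acyclicity, and a standard remedy is to introduce a latent topological order (Friedman & Koller, 2003). This remedy changes the model. Each graph is weighted by the number of orders it is consistent with, which ranges from $1$ to $d!$.

Wang et al. (2022) turned the order-based posterior into a tractable circuit, the OrderSPN, which supports exact inference and conditioning on required edges. They point out the bias, and they close by asking whether other distributions and representations can be treated similarly. The most natural candidate is the unbiased posterior itself.

It is not evident that this posterior should be harder to represent. It has the same support as the biased one, and a circuit may use arbitrary leaves, share nodes, and spread the mass of a graph over many paths. We show that it is exponentially harder, and we find the exact rate. For positive local scores and leaves over whole parent sets, we prove the following.

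- **Construction.** An OrderSPN with shared nodes and size $3^d\,\mathrm{poly}(d)$ represents the unbiased posterior exactly and is deterministic over graphs. For $d\ge6$, no regular OrderSPN represents this posterior.
- **Lower bound.** Every SPN for the unbiased posterior has size $\Omega(3^d/\sqrt d)$, while $O(d2^d)$ suffices for the biased one. The bound also applies to every graph-deterministic SPN whose support is the set of all DAGs, however inaccurate its probabilities.
- **Conditioning.** We determine both sizes, up to $\mathrm{poly}(d)$, for every acyclic set of required edges. Removing the bias raises the optimal size $M$ to at most $M^{\log_2 3}\,\mathrm{poly}(d)$, and this exponent is best possible.

## 2. Related Work

The order-modular posterior can be normalized in $2^d\,\mathrm{poly}(d)$ operations by dynamic programming (Koivisto & Sood, 2004). Under precedence constraints, the same program runs over the ideals of a partial order (Niinimäki et al., 2011). Our upper bound for the biased posterior is this known construction.

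For the unbiased posterior, Tian & He (2009) obtained $O(d3^d)$ operations by extending the inclusion–exclusion recurrence of Robinson (1973). Koivisto & Röyskö (2020) reached $O(2.985^d)$ using fast matrix multiplication. Both methods subtract, so neither gives an SPN. The best published monotone bound we know of is $4^d\,\mathrm{poly}(d)$, from dynamic programming over layerings (Talvitie et al., 2019). Rejection samplers, such as that of Harviainen & Koivisto (2024), do not need an exact circuit and fall outside our bounds.

De Haan (2018) proved that decomposable Boolean circuits for linear orders have size $2^{\Omega(d)}$. That argument, like those of Jerrum & Snir (1982), depends only on the support, and so cannot separate our two posteriors. We need a bound that is sensitive to coefficients, as in Yehudayoff (2019), though our method is different. It uses the known singular-locus bound on the number of products needed to express a polynomial (Kumar, 2019; Ananyan & Hochster, 2020; see Gesmundo et al., 2022, Proposition 6). The new step is to apply this bound to exponentially many projections of one circuit, and to show by acyclicity that they charge different nodes.

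## 3. Background

### 3.1. Bayesian Structure Learning

**Posteriors.** Let $V=\{1,\dots,d\}$ with $d\ge2$. A graph $G$ is a tuple of parent sets $G_i\subseteq V\setminus\{i\}$. Inclusions and unions of graphs refer to their edges. Throughout, every parent set has a local score $p_i(G_i)>0$. This holds, for example, for the BGe score with a prior of full support.

*Evidence* is a DAG $E$ of required edges, possibly empty. Let $\mathcal D_E$ be the set of DAGs containing $E$, and let $\mathrm{ext}(G)$ be the number of topological orders of $G$. The *modular* (unbiased) and *order-modular* (biased) posteriors are

$$p_{\rm mod}(G\mid E)\propto \mathbf 1_{G\in\mathcal D_E}\prod_i p_i(G_i),\qquad p_{\rm ord}(G\mid E)\propto \mathrm{ext}(G)\,p_{\rm mod}(G\mid E).$$

**Antichains.** Reachability in $E$ is a partial order on $V$. An *ideal* is a set closed under taking ancestors. Write $\max S$ for the elements of an ideal $S$ that have no descendant in $S$. The map $S\mapsto\max S$ is a bijection from ideals to antichains, so the *antichain polynomial* is

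$$a_E(x)=\sum_{S\text{ ideal}}x^{|\max S|}.$$

Without evidence, $a_\emptyset(x)=(1+x)^d$.

### 3.2. Sum-Product Networks

A *circuit* is a rooted DAG whose root has scope $V$ and whose nodes are of three kinds:

- A leaf is an arbitrary real function of one parent set $G_i$, and has scope $\{i\}$.
- A sum node combines children of equal scope with nonzero weights.
- A product node multiplies children of disjoint scopes.

The *size* is the number of edges, so complicated leaves cost nothing extra. The *product count* is the number of product nodes once all products have been made binary. It is at most the size.

An *SPN* is a circuit with positive weights and nonnegative leaves. It is *graph-deterministic* if, on every graph, each sum node has at most one nonzero child. A circuit *represents* a distribution if it computes a positive multiple of it. An SPN can be normalized bottom-up without growing.

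A *parse tree* is obtained from the root by keeping one child of each sum node and all children of each product node. It has one leaf per variable, and it *accepts* $G$ if all these leaves are nonzero on $G$. A circuit is *cycle-free* if no parse tree accepts a cyclic graph. Every SPN supported on DAGs is cycle-free.

In an *OrderSPN*, each sum node or leaf carries a pair $(S_1,S_2)$, where $S_2$ is its scope and $S_1$ is the set of earlier variables. The children of a sum node are products, each splitting $(S_1,S_2)$ into $(S_1,S_{21})$ and $(S_1\cup S_{21},S_{22})$. A leaf $(S_1,\{i\})$ is supported on $G_i\subseteq S_1$. We identify an OrderSPN with its marginal over graphs. It remains cycle-free if negative weights are allowed. In a *regular* OrderSPN, $|S_{21}|=\lfloor|S_2|/2\rfloor$ and the children of each sum node use distinct splits.

## 4. Unbiased Representations for Bayesian Structure Learning

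Let $M_{\rm ord}(E)$ and $M_{\rm mod}(E)$ be the smallest sizes of SPNs representing the two posteriors. Our main result combines Propositions 1–3 below.

**Theorem 1.** *For all positive local scores and all evidence $E$,*

$$\frac{a_E(1)}{3d^2}\le M_{\rm ord}(E)\le O\big(d\,a_E(1)\big),\qquad \frac{a_E(2)}{39d^2}\le M_{\rm mod}(E)\le O\big(d^2a_E(2)\big).$$

### 4.1. Unbiased OrderSPNs

To count each graph once, we let the circuit simulate the topological sorting algorithm of Kahn (1962). At any moment a variable is unplaced, waiting in the queue, or released from it. These three possibilities give the base 3. A variable enters the queue when its last parent is released, and this is a condition on its own parent set, so a leaf can enforce it.

**Proposition 1.** *The posterior $p_{\rm mod}(\cdot\mid E)$ is represented by a graph-deterministic SPN of size $O(d^2a_E(2))$, and by a graph-deterministic OrderSPN with shared nodes of size $O(d^4a_E(2))$.*

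The proof is in Appendix A.

### 4.2. Tractable Queries

The leaves of this SPN are local scores restricted by conjunctions of edge literals. The leaf tables of Wang et al., built without a restriction on candidate parents, therefore apply unchanged. Given these tables, marginals, conditionals and most probable graphs can be computed in time linear in the circuit.

Graph-determinism matters for the last query. Regular OrderSPNs are deterministic over pairs $(\sigma,G)$ of an order and a graph, and the most probable pair need not contain the most probable graph. For example, let $d=2$ and give the graphs $\emptyset$, $1\to2$ and $2\to1$ the scores $2$, $3$ and $1$. The best pair contains $1\to2$, but the empty graph has total weight $4$.

## 5. Lower Bounds

### 5.1. Covering Every Graph

The size needed for the biased posterior is explained by its support alone.

**Proposition 2.** *Every cycle-free circuit that is nonzero on all of $\mathcal D_E$ has product count at least $a_E(1)/(3d^2)$. The posterior $p_{\rm ord}(\cdot\mid E)$ is represented by an OrderSPN with shared nodes of size $O(d\,a_E(1))$.*

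The proof is in Appendix B.

### 5.2. Counting Every Graph Once

**Proposition 3.** *Let $N$ be the product count of either*

1. *a cycle-free circuit representing $p_{\rm mod}(\cdot\mid E)$ for some positive local scores, or*
2. *a graph-deterministic SPN with support $\mathcal D_E$.*

*Then $N\ge a_E(2)/(39d^2)$. If $E$ is empty, then*

$$N\ge\sum_{s=3}^{d-1}\binom{d-1}{s}\binom{s}{\lfloor s/2\rfloor}=\Omega\big(3^d/\sqrt d\big).$$

For $d=16$, this sum is $3{,}491{,}891$, whereas the biased posterior needs at most $524{,}288$ product nodes.

The proof, in Appendix C, has three steps. A change of basis at the leaves first turns the circuit into one for a signed sum over ordered partitions. For each ideal $S$, we then project this sum onto a polynomial with roughly $2^{|\max S|}$ disjoint monomials, which requires as many product nodes. Finally, we show that a node used for two ideals with the same next variable would let the circuit accept a cycle of length two.

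### 5.3. Consequences

The following results are proved in Appendix D.

**Proposition 4.** *For all positive local scores and all $E$, we have $M_{\rm mod}(E)=O\big(d^6M_{\rm ord}(E)^{\log_23}\big)$. The exponent $\log_23$ cannot be lowered, even with another polynomial in place of $d^6$.*

**Proposition 5.** *For $d\ge6$ and positive local scores, no regular OrderSPN represents $p_{\rm mod}(\cdot\mid\emptyset)$, whatever its numbers of children, weights and leaves.*

**Proposition 6.** *Consider arithmetic circuits with binary additions, binary multiplications and positive constants that compute*

$$Z_d=\sum_{G\text{ a DAG}}\ \prod_i x_{i,G_i}.$$

*The minimum number of operations is $\Omega(3^d/\sqrt d)$ and $O(d^23^d)$.*

Thus no monotone arithmetic circuit matches the $O(2.985^d)$ bound of Koivisto & Röyskö (2020).

## 6. Conclusion

OrderSPNs can be made exactly unbiased by giving up regularity. With shared nodes, they are then optimal among SPNs over parent sets up to $\mathrm{poly}(d)$, under every acyclic set of required edges. The cost of removing the bias is the step from $a_E(1)$ to $a_E(2)$.

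The lower bound does not cover restricted candidate parent sets or in-degrees, or circuits that divide one parent set among several leaves. It applies to approximations only when they are graph-deterministic and have the correct support.

# Appendix

## A. Proof of Proposition 1

### A.1. The Automaton

A state is a tuple $(R,Q,k,j)$. Here $R$ and $Q$ are the disjoint sets of released and queued variables, $k$ is the last variable released, and $j\in\{1,\dots,d+1\}$ is a scan position. The initial state is $(\emptyset,\emptyset,0,1)$. A state is final if $R\cup Q=V$. Define

$$\mathcal P_j(R,k)=\{P: E_j\subseteq P\subseteq R,\text{ and }k\in P\text{ if }k\ne0\}.$$

A non-final state has the following moves.

- **Skip.** If $j\le d$, go to $(R,Q,k,j+1)$.
- **Place.** If $j\le d$, $j\notin R\cup Q$ and $E_j\subseteq R$, go to $(R,Q\cup\{j\},k,j+1)$.
- **Release.** If $j=d+1$ and $Q\neq\emptyset$, let $k'$ be the smallest index in $Q$ and go to $(R\cup\{k'\},Q\setminus\{k'\},k',1)$.

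Every move increases $(|R|,j)$ lexicographically. A *run* is a path from the initial state to a final state. A graph $G$ *matches* a run if $G_j\in\mathcal P_j(R,k)$ at each place move.

We claim that each graph in $\mathcal D_E$ matches exactly one run, and that other graphs match none. A graph that matches a run contains $E$, and the order of placement is a topological order for it. So it lies in $\mathcal D_E$.

Now let $G\in\mathcal D_E$. If $j$ is unplaced and $G_j\in\mathcal P_j(R,k)$, a matching run must place $j$ at once, because any later placement requires a parent outside the current $R$. In every other state with $j\le d$, it must skip. Hence at most one run matches $G$.

Follow these forced moves. By induction on the scans, each completed scan ends with $R\cup Q=\{i:G_i\subseteq R\}$. If it ended in a non-final state with $Q=\emptyset$, then every variable outside $R$ would have a parent outside $R$, and $G$ would have a cycle. The moves therefore reach a final state, which proves the claim.

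In a reachable state, every element of $S=R\cup Q$ has all its $E$-parents in $R$. So $S$ is an ideal and $Q\subseteq\max S$. There are $a_E(2)$ such pairs $(S,Q)$, and hence at most $(d+1)^2a_E(2)$ reachable states.

### A.2. The Circuit

Keep only the states that lie on runs. For each non-final state $z$, create a sum node $T_z$ with scope $V\setminus(R\cup Q)$ and unit weights. A skip or release move to $z'$ gives it the child $T_{z'}$. A place move to $z'$ gives it the product of the leaf

$$p_j(G_j)\,\mathbf 1_{G_j\in\mathcal P_j(R,k)}$$

with $T_{z'}$, or that leaf alone if $z'$ is final.

By the claim, the root computes $\mathbf 1_{G\in\mathcal D_E}\prod_ip_i(G_i)$. A sum node with two children has a place child, which requires $G_j\subseteq R$, and a skip child, which requires $G_j\not\subseteq R$. The SPN is therefore graph-deterministic, and its size is $O(d^2a_E(2))$.

To obtain an OrderSPN, label $T_z$ with $(S,V\setminus S)$, and treat it as a leaf if $|V\setminus S|=1$. The skip and release moves from any state form a single path with at most $(d+1)^2$ states. Connect each remaining $T_z$ directly to the product nodes along this path. This removes all edges between sum nodes, preserves the function and graph-determinism, and gives size $O(d^4a_E(2))$. ∎

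## B. Parse Trees and Proof of Proposition 2

From now on, all products are binary. A product node $g$ divides $V$ into three *parts*: the scopes of its two children, and the possibly empty complement of its own scope. A parse tree through $g$ correspondingly consists of three *fragments*, one below each child and one outside $g$. These can be chosen independently, which gives the following rule.

**Exchange rule.** Suppose two parse trees through $g$ in a cycle-free circuit accept $G$ and $G'$. Form a graph by taking the parent sets on each part either from $G$ or from $G'$. This graph is accepted by a parse tree, and so is acyclic.

*Proof of Proposition 2.* For each ideal $S\notin\{\emptyset,V\}$, choose a topological order of $E$ with prefix $S$. Let $a$ be its last element in $S$, and let $b$ be the next element. Let $K^S\in\mathcal D_E$ be the complete DAG of this order. Some parse tree accepts $K^S$. In that tree, let $g$ be the lowest common ancestor of the leaves for $a$ and $b$, and let $X$ be the part of $g$ containing $a$. Then $b\notin X$.

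Suppose two ideals $S,S'$ give the same triple $(a,b,g)$, and let $w\in S\setminus S'$. Then $w\notin\{a,b\}$.

- If $w\in X$, take $K^{S'}$ on $X$ and $K^S$ elsewhere. This graph contains $b\to w\to b$.
- If $w\notin X$, take $K^S$ on $X$ and $K^{S'}$ elsewhere. This graph contains $a\to w\to a$.

Both cases contradict the exchange rule, so the triple determines $S$. The product count is thus at least $(a_E(1)-2)/d^2$. Since $a_E(1)\ge d+1\ge3$, this is at least $a_E(1)/(3d^2)$.

For the upper bound, create a node for each ideal $S\ne V$. If $|V\setminus S|\ge2$, it sums, over the minimal elements $j$ of $V\setminus S$, the product of the leaf $p_j(G_j)\mathbf 1_{E_j\subseteq G_j\subseteq S}$ with the node for $S\cup\{j\}$. If $V\setminus S=\{j\}$, it is that leaf alone. Parse trees correspond to topological orders of $E$, so each $G\in\mathcal D_E$ is counted $\mathrm{ext}(G)$ times. ∎

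## C. Proof of Proposition 3

We use the following instance of the singular-locus bound cited in Section 2.

**Lemma 1.** *Let $\Theta$ be a sum of $K$ multilinear monomials of degree $m\ge2$ on pairwise disjoint sets of variables. If $\Theta=\sum_{j=1}^tf_jg_j$, where all the polynomials $f_j,g_j$ have zero constant term, then $t\ge K$.*

*Proof.* Let $Y$ be the common complex zero set of all the $f_j$ and $g_j$. It contains the origin, so it has codimension at most $2t$ by Krull's height theorem. By the product rule, all first derivatives of $\Theta$ vanish on $Y$. They vanish at a point exactly when each monomial has at least two variables equal to zero there. Such points form a finite union of subspaces of codimension $2K$. Hence $2K\le2t$. ∎

### C.1. Changing the Leaves

In case 2 of the proposition, replace every weight by 1 and every leaf by the indicator of its support. By graph-determinism and induction, every node then computes the indicator of its former support. The root computes $\mathbf 1_{\mathcal D_E}$, which is case 1 with all scores equal to 1.

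In case 1, replace each leaf $\ell$ for variable $i$ by $P\mapsto\ell(P\cup E_i)/p_i(P\cup E_i)$. After rescaling, we have a cycle-free circuit for

$$\varphi(G)=\mathbf 1_{G\cup E\text{ is acyclic}}.$$

Let $\pi$ be an ordered partition of $V$ into $|\pi|$ nonempty blocks. Its *layered graph* $A^\pi$ gives each variable all members of earlier blocks as parents. Distinct partitions have distinct layered graphs. Robinson's inclusion–exclusion takes the form

$$\sum_{\pi:\ G\subseteq A^\pi}(-1)^{d-|\pi|}=\mathbf 1_{G\text{ is acyclic}}.$$

Indeed, the sum is empty if $G$ has a cycle. Otherwise the first block is any nonempty set $B$ of sources, and by induction the sum equals $\sum_B(-1)^{|B|-1}=1$.

It follows that $\varphi(G)=\sum_{A\supseteq G}h(A)$, where

$$h(A)=\begin{cases}(-1)^{d-|\pi|}&\text{if }A=A^\pi\supseteq E\text{ for some }\pi,\\0&\text{otherwise.}\end{cases}$$

Now replace each leaf $\ell$ by

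$$\hat\ell(P)=\sum_{P'\supseteq P}(-1)^{|P'\setminus P|}\ell(P').$$

Each parse tree has one leaf per variable, so the new circuit computes $\sum_{G\supseteq A}(-1)^{|G\setminus A|}\varphi(G)$. By Möbius inversion, this is $h(A)$. If a parse tree now accepts $A$, it previously accepted a supergraph of $A$, so the circuit is still cycle-free.

For the rest of this appendix we work with this circuit for $h$. Its product count is still $N$.

### C.2. A Projection for Each Ideal

Fix $r\in V$. Let $\mathcal S_r$ be the family of ideals $S$ such that $r$ is a minimal element of $V\setminus S$ and $|\max S|\ge3$. For $S\in\mathcal S_r$, put

$$W=\max S,\qquad B=S\setminus W,\qquad u=\lfloor|W|/2\rfloor\ge1,\qquad m=|W|-u\ge2.$$

Fix a topological order $\sigma$ of $E$ that lists $B$, then $W$, then $r$, then the remaining variables. Write $\sigma^{<i}$ for the predecessors of $i$. Call a graph $A$ *admissible for $S$* if:

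- each $i\notin W$ has $A_i=\sigma^{<i}$;
- each $i\in W$ has either $A_i=B$, or $A_i=B\cup U$ for some $U\subseteq W\setminus\{i\}$ of size $u$.

In the last case we call $i$ *active*. Write $L(A)$ for the set of active variables. Every admissible graph satisfies

$$A_r=S,\qquad A_w\supseteq S\cup\{r\}\quad\text{for all }w\notin S\cup\{r\}.\tag{1}$$

Suppose a parse tree accepts an admissible graph $A$ with $L=L(A)\neq\emptyset$. Since $A$ is acyclic, some $v\in L$ has no active parent, and its set $U$ lies in $W\setminus L$. Therefore

$$|L|\le m,\qquad\text{and if }|L|=m\text{, then }A_v=S\setminus L\text{ for some }v\in L.\tag{2}$$

Introduce indeterminates $y_{i,U}$ for $U\subseteq W$ of size $u$ and $i\in W\setminus U$. Replace each leaf $\ell$ for $i\notin W$ by the number $\ell(\sigma^{<i})$. Replace each leaf $\ell$ for $i\in W$ by

$$\ell(B)+\sum_U\ell(B\cup U)\,y_{i,U}.$$

The root becomes $\sum_Ah(A)\,y^A$, summed over admissible $A$. Here $y^A$ is the monomial of degree $|L(A)|$ that records the choices of the active variables.

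An admissible graph is layered exactly when its restriction to $W$ is layered. In that restriction every parent set has size $0$ or $u$. Its partition is therefore either $(W)$ or $(U,W\setminus U)$ with $|U|=u$, since a third block would have larger parent sets. All these graphs contain $E$, because $\sigma$ respects $E$ and $W$ is an antichain. So the root becomes $\pm(\Theta_S-1)$, where

$$\Theta_S=\sum_{U\subseteq W,\ |U|=u}\ \prod_{i\in W\setminus U}y_{i,U}.\tag{3}$$

This is a sum of $\binom{|W|}{u}$ monomials of degree $m$ on disjoint sets of variables.

### C.3. Each Ideal Needs Many Nodes

Name the three parts of each product node $g$ as $X_0,X_1,X_2$, with $r\in X_0$. The part $X_0$ may be the scope of a child or the complement of the scope of $g$. The naming does not depend on $S$.

Expand the root polynomial as a sum over pairs $(\tau,A)$, where $\tau$ is a parse tree accepting an admissible graph $A$. If $|L(A)|\ge2$, exactly one product node $g$ of $\tau$ satisfies

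$$L(A)\cap X_0=\emptyset,\qquad L(A)\cap X_1\ne\emptyset,\qquad L(A)\cap X_2\neq\emptyset.\tag{4}$$

To see this, regard $\tau$ as an undirected tree and root it at the leaf for $r$. Condition (4) then says that $g$ is the lowest common ancestor of the active leaves. This ancestor has degree three, so it is a product node. We *assign* the pair $(\tau,A)$ to $g$.

For $j=0,1,2$, let $F_{g,j}$ be the sum, over all fragments on $X_j$, of the product of their weights and substituted leaves. Put $f_{g,j}=F_{g,j}-F_{g,j}(0)$. Since fragments are chosen independently, the pairs assigned to $g$ sum to

$$H_g=F_{g,0}(0)\,f_{g,1}\,f_{g,2}.$$

The assigned pairs account for all terms of degree at least two, so $\sum_gH_g=\pm\Theta_S$. By (2), each $H_g$ has degree at most $m$.

Say that $g$ *serves* $S$ if $H_g$ has degree exactly $m$. In that case, the degree-$m$ component of $H_g$ is a scalar times the product of the top homogeneous components of $f_{g,1}$ and $f_{g,2}$. Both of these have positive degree. Taking degree-$m$ components in $\sum_gH_g=\pm\Theta_S$ and applying Lemma 1, we obtain

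$$\#\{g: g\text{ serves }S\}\ \ge\ \binom{|\max S|}{\lfloor|\max S|/2\rfloor}.\tag{5}$$

### C.4. Each Node Serves at Most One Ideal

Suppose $g$ serves both $S,S'\in\mathcal S_r$. Choose a pair $(\tau,A)$ for $S$ that is assigned to $g$ and has $m$ active variables. Choose $(\tau',A')$ for $S'$ in the same way. Put $L=L(A)$. By (2) and (4), $L\subseteq S\setminus X_0$, and some $v\in L$ has $A_v=S\setminus L$.

First suppose that some $w\in S\setminus S'$ lies outside $X_0$. Take $A$ on $X_0$ and $A'$ elsewhere. By (1), $w\in A_r$ and $r\in A'_w$, so this graph contains $w\to r\to w$. This contradicts the exchange rule. Hence $S\setminus X_0\subseteq S'$, and in particular $v\in S'$.

Next suppose that some $w\in S\setminus S'$ lies in $X_0$. Then $w\notin L$, so $w\in A_v$. Also $v\in S'\subseteq A'_w$ by (1). Taking $A'$ on $X_0$ and $A$ elsewhere gives the cycle $w\to v\to w$, which is again a contradiction.

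Thus $S\subseteq S'$, and by symmetry $S=S'$.

### C.5. Counting

Combining Appendix C.4 with (5) gives, for every $r\in V$,

$$N\ge\sum_{S\in\mathcal S_r}\binom{|\max S|}{\lfloor|\max S|/2\rfloor}.\tag{6}$$

For empty $E$ and $r=d$, this is the sum in the proposition. It is $\Omega(3^d/\sqrt d)$ because $\binom s{\lfloor s/2\rfloor}=\Omega(2^s/\sqrt d)$ for $s\le d$.

For general $E$, we split $a_E(2)=\sum_S2^{|\max S|}$ into three contributions.

- Every ideal $S\ne V$ with $|\max S|\ge3$ lies in some $\mathcal S_r$. Since $\binom n{\lfloor n/2\rfloor}\ge2^n/d$ for $n<d$, summing (6) over $r$ bounds their contribution by $d^2N$.
- Ideals $S\neq V$ with $|\max S|\le2$ contribute at most $4a_E(1)$. This is at most $12d^2N$, by Proposition 2 applied to the original circuit.
- The ideal $V$ contributes at most twice as much as $V\setminus\{i\}$ for a maximal $i$, and hence at most $26d^2N$.

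Therefore $a_E(2)\le39d^2N$. ∎

## D. Proofs of the Consequences

*Proof of Proposition 4.* Let $\gamma=\log_23$. Every finite family $\mathcal F$ closed under subsets satisfies

$$\sum_{I\in\mathcal F}2^{|I|}\le|\mathcal F|^\gamma.$$

This follows by a standard induction on the ground set (compare Kane & Tao, 2017). Suppose $s$ members avoid a given element and $t$ contain it, so that $t\le s$. By induction, the sum is at most $s^\gamma+2t^\gamma$. This is at most $(s+t)^\gamma$, because $(s+t)^\gamma-s^\gamma$ is nondecreasing in $s$ and equals $2t^\gamma$ at $s=t$.

Applied to antichains, the inequality gives $a_E(2)\le a_E(1)^\gamma$. The upper bound follows from Theorem 1, since $2+2\gamma<6$. For empty $E$, the two sizes are $2^d$ and $3^d$ up to polynomial factors, so $\gamma$ is optimal. ∎

*Proof of Proposition 5.* Suppose such an OrderSPN exists. The children of its root correspond to distinct splits $(C,V\setminus C)$ with $|C|=\lfloor d/2\rfloor$. Below such a child, the leaves for variables in $C$ vanish on parent sets not contained in $C$. The changes in Appendix C.1 preserve this property.

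Apply the projection of Appendix C.2 with $n=\lfloor d/2\rfloor+1\ge4$, $S=W=\{1,\dots,n\}$ and $r=d$. By (1), every variable outside $S$ has more than $|C|$ parents in an admissible graph. So only the at most $n$ children with $C=S\setminus\{i\}$ can be nonzero. Each becomes $F\cdot(c+\lambda)$, where $F$ comes from the variables in $C$, $c$ is a constant, and $\lambda$ is a linear form in the $y_{i,U}$.

The polynomial $F$ has degree less than $m$. Otherwise an acyclic graph on $C$ would have at least $m$ active variables. The first of them would need $u$ parents among at most $|C|-m=u-1$ inactive variables.

The degree-$m$ component of each child is thus $\lambda$ times a form of degree $m-1\ge1$. By (3) and Lemma 1, $n\ge\binom n{\lfloor n/2\rfloor}$. This is false for $n\ge4$. ∎

*Proof of Proposition 6.* Remove all gates that do not feed the output. Since nothing cancels, each remaining gate has a monomial $\mu$ whose product with every monomial of the gate occurs in $Z_d$. All monomials of the gate therefore contain exactly one variable $x_{i,\cdot}$ for each index $i$ absent from $\mu$, and no other variables. Take these indices as the scope of the gate. Sums then have children of equal scope, and products have children of disjoint scopes.

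Gates of empty scope are positive constants, which we turn into weights. Reading $x_{i,P}$ as the leaf $\mathbf 1_{G_i=P}$ gives an SPN for the uniform distribution on DAGs. By Proposition 3, the circuit has $\Omega(3^d/\sqrt d)$ multiplications.

For the upper bound, take the SPN of Appendix A.2 with empty $E$, and replace each leaf by $\sum_{P\in\mathcal P_j(R,k)}x_{j,P}$. For fixed $j$ and $k$, the standard subset-sum (zeta) transform computes these values for all $R$ with $O(d2^d)$ additions. The total number of operations is $O(d^23^d+d^32^d)=O(d^23^d)$. ∎
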